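# A Half-Load Threshold for Nash Equilibrium in the CDMA Power Control Game with Many Carriers

Claude

*Autonomous unpublished manuscript*

**Abstract.** The energy-efficient power control game for multi-carrier CDMA need not have a pure Nash equilibrium. The probability that it has one is studied here for matched filters, independent Rayleigh fading and no power limit. The number $D$ of carriers tends to infinity, and the number of users per carrier grows faster than $\ln^2D$. Let $\rho$ be the number of users divided by the total pole capacity. If $\rho$ has a limit in $(0,1/2)$, then with probability tending to one an equilibrium exists and a centralized polynomial-time algorithm finds it. If the limit is in $(1/2,1)$, the probability of existence tends to zero. For $\rho=o(1/\ln D)$, the probability is $\exp(-\rho^2D\ln D)+o(1)$. Thus, as the processing gain increases, equilibrium appears, disappears and appears again. In the Tse–Hanly model of the MMSE receiver, the threshold $1/2$ becomes $(1+\gamma^*)/(2+\gamma^*)$, where $\gamma^*$ is the target SIR.

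## I. Introduction

A battery-powered terminal in a code division multiple access (CDMA) uplink has reason to maximize the number of bits it delivers per joule. With one carrier and a feasible load, this leads to a unique Nash equilibrium, at which all users have the same signal to interference plus noise ratio (SIR) $\gamma^*$ [3], [4].

Meshkati, Chiang, Schwartz, Poor and Mandayam [1] showed that with several carriers each user selects a single one, and an equilibrium may fail to exist. They computed the probability of failure for two users and two carriers. In their two-carrier simulations it decreases with the processing gain (see also [2]). Later work has studied hierarchical play [5], [6] and related games with a continuum of users [7]. We know of no earlier determination of this probability when there are many carriers, each shared by many users.

How heavily can such a system be loaded before equilibrium is lost? Can an equilibrium be computed below that load? Does more processing gain always help? We consider $K$ users, $D\to\infty$ carriers and processing gain $N$, with $K/D\gg\ln^2D$. For the model of [1] with Rayleigh fading and no power limit, we prove the following in terms of the load $\rho=K/(D(1+N/\gamma^*))$.

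| Load | Limiting probability of existence |
|---|---|
| $\rho\to\rho_0\in(1/2,1)$ | $0$ |
| $\rho\to\rho_0\in(0,1/2)$ | $1$ |
| $(D\ln D)^{-1/2}\ll\rho\ll1/\ln D$ | $0$ |
| $\rho\sqrt{D\ln D}\to t\in[0,\infty)$ | $e^{-t^2}$ |

The game lies between two known models. If a deviating user paid for all the congestion it causes, it would be a congestion game with player-specific costs, which always has an equilibrium [8], [9]. If it paid for none, equilibria would essentially be the competitive assignments of Bogomolnaia and Moulin [10], which can fail to exist and which they approximate by rounding. Here the user pays a fraction close to $1-\rho$, because the incumbents have not yet raised their powers. Our main theorem shows that on random instances the fraction needed is exactly one half.

We use the potential of [8] and dual prices as in [11]. Conditioning on an optimal basis is an idea of Karp, developed by Dyer, Frieze and McDiarmid [12]. Treating the scattered atypical vertices of a random graph separately is a standard device [13].

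Section II recalls the game, and Section III studies prices that clear the carriers. The threshold is established in Section IV, with its constructive half in Section V. Section VI treats light loads, and Section VII concludes.

## II. Background

User $k$ chooses a power $p_{kv}\ge0$ on each carrier $v$, with no upper limit. Its SIR there is

$$\gamma_{kv}=\frac{p_{kv}h_{kv}}{\sigma^2+\frac1N\sum_{j\ne k}p_{jv}h_{jv}}.\tag{1}$$

Its utility is $\sum_vf(\gamma_{kv})/\sum_vp_{kv}$, or zero if it is silent. The function $f$ is fixed, $f(0)=0$, and $f(\gamma)/\gamma$ has a positive maximum attained only at $\gamma^*$. The gains $h_{kv}$ are independent exponential variables of mean one. Equilibrium always means pure Nash equilibrium.

The pole capacity of a carrier is $C=1+N/\gamma^*$. Write $n=K/D$, $\rho=n/C$ and $L=\ln D$. Throughout we assume

$$D\to\infty,\qquad n/L^2\to\infty,\qquad\limsup\rho<1.\tag{2}$$

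"With high probability" (w.h.p.) means with probability tending to one. Put $x_{kv}=\ln h_{kv}$ and

$$P(y)=-\ln(C-y),\qquad\epsilon=\ln\frac C{C-1},\qquad\delta=\frac1{C-n},\qquad\lambda=n\delta L=\frac{\rho L}{1-\rho},$$

with $P(y)=\infty$ for $y\ge C$. Then $\epsilon\le\delta=O(1/n)$ and $\epsilon/\delta=1-\rho+o(1)$.

An *assignment* is a map $\tau$ from users to carriers whose loads $m_v=|\tau^{-1}(v)|$ are all below $C$. Its *envy* is

$$\operatorname{env}(\tau)=\max_{k,v}\big[x_{kv}-P(m_v)-x_{k\tau(k)}+P(m_{\tau(k)})\big].$$

The following restates Propositions 1 and 2 of [1].

**Proposition 1**: Almost surely, the equilibria correspond exactly to the assignments with $\operatorname{env}(\tau)\le\epsilon$.

*Proof*: Write $\gamma_{kv}=\hat h_{kv}p_{kv}$. The utility of user $k$ is at most $\max_v\hat h_{kv}f(\gamma^*)/\gamma^*$. An active user attains this bound exactly when each carrier it uses maximizes $\hat h_{kv}$ and has SIR $\gamma^*$.

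If the $m$ users of a carrier all have SIR $\gamma^*$, then (1) forces $m<C$ and a common received power $q(m)=N\sigma^2/(C-m)$. A newcomer needs received power $\gamma^*(\sigma^2+mq(m)/N)=e^\epsilon q(m)$, also when $m=0$. A user active on two carriers would need $h_{ku}/h_{kv}=q(m_u)/q(m_v)$, which has probability zero. Comparing transmit powers gives the claim. $\Box$

Scaling all the gains of one user does not change the envy. Our results therefore also hold with arbitrary user-dependent path losses.

We next record some estimates. Let $H_k=\max_vh_{kv}$ and $\psi(a)=a/(e^a-1)$. For a deterministic $\zeta\ge0$ with $\zeta=o(1/L)$, define

$$U_v^\pm=\{k:x_{kv}\ge\max_{i\ne v}x_{ki}\mp\zeta\},\qquad Z_k^\pm=\frac DL\,\psi(H_k)\,e^{\pm2\zeta(1+H_k)}.$$

**Proposition 2**: W.h.p. the following hold, uniformly in $v$.

(a) $|U_v^\pm|=n+O(n\zeta L+\sqrt{nL})$.

(b) $\sum_{k\in U_v^\pm}Z_k^\pm=(1+o(1))n$, $\ \sum_{k\in U_v^+}H_k=O(nL)$, and $\max_kZ_k^+=o(n/L)$.

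(c) At least $0.8n$ users have $h_{kv}=H_k\in[0.6L,L+2]$.

*Proof*: The variable $Y_k=De^{-H_k}$ satisfies $\Pr(Y_k>s)=(1-s/D)_+^D\le e^{-s}$ and converges in law to a unit exponential. Since $\psi(a)\le(1+a)e^{-a}$, separating the cases $H_k\le L$ and $H_k>L$ gives $Z_k^\pm\le3(1+Y_k)$. Also $Z_k^\pm-Y_k\to0$ in probability.

Given $H_k$, the expected number of other gains of user $k$ above $e^{-\zeta}H_k$ is at most $\zeta LZ_k^+$. By symmetry,

$$\big|D\Pr(k\in U_v^\pm\mid H_k)-1\big|\le3\zeta L(1+Y_k).$$

So the sums in (a) and (b) have the stated means. Their terms are independent, with $j$th moments at most $j!\,O(1)^j/D$. Bernstein's inequality bounds each deviation by $O(\sqrt{nL})$, except with probability $D^{-2}$. The same argument gives (c), since $\exp(-e^{-2})>0.8$. Finally, w.h.p. $\max_kY_k\le2\ln K=o(n/L)$. $\Box$

**Proposition 3**: For each constant $R$, w.h.p. every assignment with envy at most $R\delta$ has $m_v=n+O(\sqrt{nL})$ for all $v$.

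*Proof*: Take $\zeta=(R+1)\delta$. A most loaded carrier $v$ has only users from $U_v^+$, and a least loaded one has all of $U_v^-$. Apply Proposition 2(a). $\Box$

In particular, every equilibrium spreads the users almost evenly.

## III. Clearing Prices for the Carriers

Let $c$ be the assignment that maximizes the potential

$$\Phi(\tau)=\sum_kx_{k\tau(k)}-\sum_v\sum_{j=1}^{m_v}P(j),$$

and let $n_v$ be its loads. We ignore the null events on which ties occur.

A *chain* is a sequence $v_0,k_1,v_1,\dots,k_r,v_r$, with $r\ge0$, distinct carriers, and $c(k_j)=v_{j-1}$. Its value is $P(n_{v_0})+\sum_j(x_{k_jv_j}-x_{k_jv_{j-1}})$. The *price* $\pi_v$ is the largest value of a chain ending at $v$. Put

$$w_k=x_{kc(k)}-\pi_{c(k)},\qquad a_{kv}=e^{w_k+\pi_v},\qquad y_v=P^{-1}(\pi_v).$$

Moving users along a chain or around a cycle decreases $\Phi$. Hence

$$n_v\le y_v<n_v+1,\qquad h_{kv}\le a_{kv}.\tag{3}$$

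Call $v$ a *root* if its best chain has $r=0$. Otherwise $\pi_v$ lies in $I_v=(P(n_v),P(n_v+1))$. In that case the last pair $(k_v,v)$ of the best chain is the *link* of $v$, and $c(k_v)$ is its *parent*. The parent relation is a forest. Let $T$ be the set of links.

The links and the pairs $(k,c(k))$ are called *basic*. They are exactly the pairs with $h_{kv}=a_{kv}$. Write $\mathcal F=(c,T,w,\pi)$.

**Proposition 4**: For each assignment $c$ and each acyclic link system $T$, the joint density of $w\in\mathbb R^K$ and the non-root prices $\pi_v\in I_v$, on the event that $(c,T)$ occurs, is $\prod_vg_v(\pi_v)$, where

$$g_v(\pi_v)=\prod_k(1-e^{-a_{kv}})\prod_{k:(k,v)\text{ basic}}\psi(a_{kv}).\tag{4}$$

Given $\mathcal F$, the nonbasic gains are independent exponentials conditioned on $h_{kv}<a_{kv}$.

*Proof*: Fix $(c,T)$. Impose $\pi_v=P(n_v)$ at the roots and $x_{kv}=w_k+\pi_v$ on the basic pairs. Solving down the forest gives a triangular change of variables, with Jacobian one, from the basic $x_{kv}$ to $w$ and the non-root prices.

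Suppose the resulting values satisfy (3). Then

$$\Phi(\tau)\le\sum_kw_k+\sum_v\Big(m_v\pi_v-\sum_{j=1}^{m_v}P(j)\Big)\le\Phi(c)$$

for every $\tau$. Also, each chain ending at $v$ has value at most $\pi_v$, with equality along the forest. Thus (3) is sufficient as well as necessary for $(c,T)$ to occur.

A basic pair contributes the density $a_{kv}e^{-a_{kv}}$, and a nonbasic pair contributes the probability $1-e^{-a_{kv}}$. This proves both statements. $\Box$

Define the *length* of a pair by $t_{kv}=(w_k+\pi_v-x_{kv})/\delta\ge0$. For all pairs put

$$\phi_{kv}(t)=\delta\,\psi(a_{kv})\exp\big(-\delta t+a_{kv}(1-e^{-\delta t})\big).\tag{5}$$

For a nonbasic pair this is the density of $t_{kv}$ given $\mathcal F$.

**Proposition 5**: There is a deterministic $\zeta=o(1/L)$, with $\zeta/\delta\to\infty$ and with $\zeta\ge n\delta$ if $\lambda\to0$, such that w.h.p. $(c,w)$ has the following properties. They hold uniformly over carriers $u,v$, over all choices of prices in the closures of the intervals $I_v$, and over $0\le t\le\zeta/\delta$.

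(a) $n_v=n+O(\sqrt{nL})$ and $|\pi_v-P(n)|\le\zeta/8$.

(b) $\sum_{c(k)=u}\phi_{kv}(t)=(1+o(1))\lambda/D$ and $\max_k\phi_{kv}(t)=o(\lambda/(LD))$.

(c) $\sum_{c(k)=u}a_{ku}=O(nL)$.

We call such a pair $(c,w)$ *typical*.

*Proof*: Let $M_v$ count the users whose largest gain is on $v$. By Proposition 2, w.h.p. $M_v=n+O(\sqrt{nL})$ for all $v$. The dearest carrier has only users whose largest gain is there, and the cheapest has all such users. With (3), this gives the first part of (a), and $\max\pi-\min\pi=o(1)$.

Call $k$ regular if $h_{kc(k)}\in[L/2,L+2]$. By Proposition 2(c), w.h.p. at least $0.8K$ users are regular, including $0.8n$ on the cheapest carrier. Condition on an $\mathcal F$ with these properties, and suppose that $\max\pi-\min\pi\ge2\xi/L$ for a fixed $\xi>0$.

If $k$ is regular and $\pi_v\ge\pi_{c(k)}+\xi/L$, then $a_{kv}\ge h_{kc(k)}+\xi/2$. Therefore

$$\Pr(h_{kv}>h_{kc(k)}\mid\mathcal F)\ge\chi/D,\qquad\chi=e^{-2}(1-e^{-\xi/2}).$$

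One of the following cases occurs.

- *At least half the prices exceed that of the cheapest carrier $u$ by $\xi/L$ or more.* Each regular user of $u$ independently has its largest gain elsewhere with probability at least $1-e^{-\chi/2}$. So w.h.p. $M_u\le n_u-\Omega(n)$.
- *At least half the prices are $\xi/L$ or more below that of the dearest carrier $u$.* These carriers hold at least $(0.3-o(1))K$ regular users that belong to no link. For such a user, replace each $h_{kv}$ with $v\ne c(k),u$ by an independent copy of $h_{ku}$. This can only lower the probability that $h_{ku}$ is the largest gain. By symmetry that probability is at least $(1-(1-\chi/D)^{D-1})/(D-1)$. So w.h.p. $M_u\ge n_u+\Omega(n)$.

Both conclusions have unconditional probability $o(1)$. Hence $L(\max\pi-\min\pi)\to0$ in probability. Since $n$ lies between the extreme loads and $\delta=o(1/L)$, part (a) holds when $\zeta L\to0$ slowly enough.

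Under (a) we have $U_u^-\subseteq c^{-1}(u)\subseteq U_u^+$ and $|\ln(a_{kv}/H_k)|\le\zeta/4$. Using $|d\ln\psi/d\ln a|\le a$ in (5), we get

$$\frac{\delta L}DZ_k^-\le\phi_{kv}(t)\le\frac{\delta L}DZ_k^+.$$

Proposition 2(b) now gives (b) and (c). $\Box$

An actual load is an integer, whereas $y_v$ usually is not. The next result describes the rounding errors.

**Proposition 6**: Suppose $\rho\to\rho_0>0$, and fix $R$. W.h.p., for all $|\mu|\le R\sqrt{nL}$, the $D$ numbers $P^{-1}(\pi_v+\mu\delta)$ are equidistributed modulo one. That is, each subinterval of $[0,1)$ contains its proportional share of their fractional parts, up to a uniform error $o(D)$.

*Proof*: Let $A$ be the event that $(c,w)$ is typical. On $A$ we have $|I_v|=(1+o(1))\delta$. Given $(c,T,w)$, the non-root prices are independent, with densities $\tilde g_v$ proportional to $g_v$. Their logarithmic derivatives are

$$\Lambda_v=\sum_{k:(k,v)\text{ basic}}(1-a_{kv})+\sum_{k:(k,v)\text{ nonbasic}}\psi(a_{kv}).$$

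We bound $\Lambda_v$ by the usual Fisher information argument. Fix $v$ and put $b_k=e^{-\zeta}\max_{i\ne v}h_{ki}$. Let $X_k=1-h_{kv}$ if $h_{kv}>b_k$, and $X_k=\psi(b_k)$ otherwise. A unit exponential $h$ satisfies $\mathbb E[1-h\mid h<a]=\psi(a)$. Hence the $X_k$ are independent and centered, and

$$\mathbb EX_k^2\le2\,\mathbb E\big[(1+b_k)^2e^{-b_k}\big]=O(L^2/D).$$

The last bound follows by splitting according to whether $\max_{i\ne v}h_{ki}\le L$.

On $A$ we have $b_k<a_{kv}$. Conditioning first on $\mathcal F$ and the gains of the other carriers, the same identity gives $\mathbb E[\sum_kX_k\mid\mathcal F]=\Lambda_v$. Thus

$$\delta\,\mathbb E\big[|\Lambda_v|1_A\big]=O(\delta\sqrt nL)=O(L/\sqrt n)=o(1).$$

The oscillation of $\tilde g_v$ is at most $\int|\tilde g_v'|=\mathbb E[|\Lambda_v|\mid c,T,w]$. Consequently

$$\mathbb E\Big[1_A1_{\{v\text{ non-root}\}}\sup_{I_v}\big||I_v|\tilde g_v-1\big|\Big]=o(1).\tag{6}$$

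Next we show that roots are rare. Every link system in which $v$ is not a root arises uniquely from one in which it is, by adding a link $(k,v)$ with $c(k)$ outside the tree of $v$. At $\pi_v=P(n_v)$ this multiplies (4) by $\psi(a_{kv})$. So, by (6),

$$\mathbb E\Big[1_A1_{\{v\text{ root}\}}\sum_{c(k)\text{ outside its tree}}\psi(a_{kv})\Big]=\mathbb E\big[1_A1_{\{v\text{ non-root}\}}\,\tilde g_v(P(n_v))\big]\le\frac{1+o(1)}\delta.$$

If the tree has at most $D/2$ carriers, the sum is at least $(1/2-o(1))\lambda/\delta$ by Proposition 5(b). At most one tree is larger. The expected number of roots on $A$ is therefore $O(D/\lambda)=o(D)$.

By (6), we can now couple the prices with independent uniform variables $\xi_v\in[0,1]$, independent of $(c,T,w)$, so that w.h.p. $y_v=n_v+\xi_v+o(1)$ for all but $o(D)$ carriers. For those carriers, with $\vartheta=e^{-\mu\delta}$,

$$P^{-1}(\pi_v+\mu\delta)=C-\vartheta(C-n)+\vartheta(n_v-n)+\xi_v+o(1).$$

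For fixed $\vartheta$, the fractional parts of $\vartheta(n_v-n)+\xi_v$ are independent and uniform. Since $\vartheta-1=O(\sqrt{L/n})$ and $n_v-n=O(\sqrt{nL})$, a grid of $L^2$ values of $\vartheta$ approximates all cases within $o(1)$. Hoeffding's inequality and a union bound finish the proof. $\Box$

**Proposition 7**: W.h.p. every carrier has $o(L)$ children.

*Proof*: Condition on a typical $(c,w)$, the set of roots and $\pi$. By (4) and Proposition 5(b), the parent map has a product weight on acyclic maps, and all factors are equal up to $1+o(1)$.

Fix a carrier $u$ and $d$ non-roots, and reveal all the other parents. If the subtrees hanging from these $d$ carriers have total size at most $D/2$, then at least $(D/2)^d$ choices of their parents are acyclic. So all of them have parent $u$ with probability at most $(3/D)^d$.

A carrier with $2d$ children has $d$ children that satisfy this size condition. Such a carrier exists with probability at most $D\binom Dd(3/D)^d\le D3^d/d!$. This is $o(1)$ for $d=\lceil2L/\ln L\rceil$. $\Box$

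## IV. Existence of Nash Equilibrium with Many Carriers

In this section and the next, $\rho\to\rho_0\in(0,1)$, so $\lambda$ is of order $L$. We condition on an $\mathcal F$ that satisfies the conclusions of Propositions 5–7.

Fix a constant $W$, and say that user $k$ *touches* $v$ if $t_{kv}\le W$. A user is *exceptional* if it belongs to a link or touches at least three carriers. Any other user that touches two carriers $u,v$ is an *edge* between them. Its *signed length*, seen from $u$, is $s=t_{kv}-t_{ku}\in[-W,W]$. This is positive exactly when $c(k)=u$.

The users independently produce at most one edge each. Uniformly in $u\ne v$ and $s$,

$$\mathbb E\,\#\{\text{edges between }u\text{ and }v\text{ with signed length in }ds\}=(1+o(1))\frac\lambda D\,ds.\tag{7}$$

This follows from Proposition 5(b). The $o(L)$ link users on a carrier account for only $o(\lambda/D)$ of the sum there, and each remaining user touches a third carrier with probability $o(1)$.

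**Proposition 8**: W.h.p. the following hold.

(a) Every carrier has $O(\lambda)$ edges and is touched by $o(\lambda)$ exceptional users.

(b) For all disjoint sets $S,S'$ of carriers and all $[s_1,s_2]\subseteq[-W,W]$, the number of edges from $S$ to $S'$ with signed length in $[s_1,s_2]$ is $\lambda|S||S'|(s_2-s_1)/D+o(\lambda D)$.

(c) Every set $S$ with $|S|\le D/(16eW)$ spans at most $\lambda|S|/4$ edges.

*Proof*: Each count $X$ is a sum of independent indicators, so $\Pr(X\ge j)\le(e\,\mathbb EX/j)^j$. This gives the degree bound.

By Propositions 5(b) and 7, the expected number of exceptional users touching a given carrier is $o(\lambda)$. The count therefore exceeds any fixed positive multiple of $\lambda$ with probability $o(1/D)$. This proves (a).

In (b), a deviation by a fixed multiple of $\lambda D$ has probability $e^{-\Omega(\lambda D)}$. Take a union bound over the $3^D$ pairs of sets and a finite grid of endpoints.

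A set of size $j$ violates (c) with probability at most $(8eWj/D)^{\lambda j/4}$. There are at most $(eD/j)^j$ such sets, so the total is at most $\sum_{j\ge1}(8e^2W2^{1-\lambda/4})^j=o(1)$. $\Box$

In (b), the endpoints may also be Lipschitz functions of arbitrary bounded labels of the two carriers. The main term is then $\lambda/D$ times the sum of the interval lengths over $S\times S'$. To see this, split the carriers into boundedly many classes of nearly equal labels.

For an assignment $\tau$, define the price errors $\eta_v=(P(m_v)-\pi_v)/\delta$. Since $x_{kv}-P(m_v)=w_k-\delta(t_{kv}+\eta_v)$, the bound $\operatorname{env}(\tau)\le\alpha\delta$ is equivalent to

$$t_{k\tau(k)}+\eta_{\tau(k)}\le t_{kv}+\eta_v+\alpha\qquad\text{for all }k,v.\tag{8}$$

**Theorem 1**: Assume (2) and $\rho\to\rho_0\in(0,1)$. Then

$$\frac1\delta\min_\tau\operatorname{env}(\tau)\longrightarrow\frac12\quad\text{in probability}.\tag{9}$$

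Consequently, the probability that an equilibrium exists tends to $1$ if $\rho_0<1/2$, and to $0$ if $\rho_0>1/2$.

*Proof*: The second statement follows from (9) and Proposition 1, because $\epsilon/\delta\to1-\rho_0$. The upper bound in (9) is Proposition 9 below.

For the lower bound, fix $0<\alpha<\alpha'<1/2$ and $W=2$. Suppose that some $\tau$ satisfies (8). Let $S$ consist of the $\lfloor D/2\rfloor$ carriers with the largest $\eta_v$, and let $\mu=\min_{v\in S}\eta_v$.

If $\mu>0$, then $m_v\ge n_v$ on $S$. If $\mu\le0$, then $m_v\le n_v$ outside $S$. In both cases, the net number of users that leave $S$ in passing from $c$ to $\tau$ is at most zero. We show that it is positive.

By Propositions 3 and 5, $\mu=O(\sqrt{nL})$. Let $r_v$ be the distance from $P^{-1}(\pi_v+\mu\delta)$ to the nearest integer. The load $m_v$ is an integer, and $P'=(1+o(1))\delta$ in the relevant range. With Proposition 6, this gives

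$$|\eta_v-\mu|\ge r_v-o(1),\qquad\sum_vr_v=(1/4+o(1))D.$$

For $u\in S$ and $v\notin S$, put $s_{uv}=r_u+r_v-\alpha'$. Consider an edge between them with signed length $s<s_{uv}$, seen from $u$. Then $\eta_u-\eta_v-s>\alpha$, so (8) forbids its user from being on $u$. The user cannot be on another carrier of $S$ either, since its length there exceeds $2$ while $t_{kv}\le1$.

On the other hand, a user that enters $S$ at $u$ has $t_{ku}\le\alpha$ by (8). It is therefore exceptional, or an edge with $s_{uv}\le s<0$. By Proposition 8, the net outflow from $S$ is at least

$$\begin{aligned}\#\{0<s<s_{uv}\}-\#\{s_{uv}\le s<0\}-o(\lambda D)&=\frac\lambda D\sum_{u\in S,\,v\notin S}s_{uv}-o(\lambda D)\\&=\frac{\lambda D}4\Big(\frac12-\alpha'-o(1)\Big)>0.\end{aligned}$$

This is a contradiction. $\Box$

The theorem also measures the instability when $\rho_0>1/2$. With all users at SIR $\gamma^*$ in the assignment of least envy, the largest relative gain from deviating is w.h.p.

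$$(1+o(1))\frac{2\rho_0-1}{2(1-\rho_0)C}.$$

Statement (9) does not depend on how $C$ is related to $N$, so it can be applied to other receivers. In the Tse–Hanly model [14] of the minimum mean square error (MMSE) receiver, a user with received power $q_k$ has SIR $gq_k$, where $g>0$ solves

$$g\sigma^2+\frac1N\sum_{j\ne k}\frac{gq_j}{1+gq_j}=1.\tag{10}$$

**Corollary 1**: Replace (1) by (10), and redefine $C=1+N(1+\gamma^*)/\gamma^*$. Assume (2) and $\rho\to\rho_0\in(0,1)$. An equilibrium exists w.h.p. if $\rho_0<(1+\gamma^*)/(2+\gamma^*)$, and w.h.p. none exists if $\rho_0>(1+\gamma^*)/(2+\gamma^*)$.

*Proof*: The SIR is still linear in a user's own power, so best responses are as in Proposition 1. Suppose the $m$ users of a carrier have SIR $\gamma^*$. Adding the term $j=k$ to both sides of (10) shows that they have the same $g$. Their common received power is then $q(m)=\gamma^*\sigma^2(C-1)/(C-m)$.

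A newcomer needs received power $rq(m)$, where (10) gives

$$(r-1)\Big(\frac{C-m}r+\frac m{r+\gamma^*}\Big)=1.$$

So the allowance $\epsilon$ for a move to this carrier becomes $\ln r$, which is $O(1/C)$ uniformly in $m$. By Proposition 3, only loads $m=(1+o(1))n$ matter. For these,

$$\frac{\ln r}\delta\to\frac{1-\rho_0}{1-\rho_0+\rho_0/(1+\gamma^*)}.$$

Compare this limit with $1/2$ and use (9). $\Box$

## V. An Algorithm for Finding an Equilibrium

Rounding each $y_v$ down balances most carriers. An exact equilibrium must balance all of them, including those with atypical edges. We handle such a carrier by shifting the prices of its neighbors and letting the shifts fade with distance.

Fix $\alpha\in(1/2,1)$. Choose an integer $W_0\ge3$, put $W=2W_0+4$, and call an edge *short* if $|s|\le W_0$. By (7) and the Chernoff bound, we can take $W_0=W_0(\rho_0)$ so large that w.h.p.

$$\text{every carrier has between }\tfrac23\lambda W_0\text{ and }\tfrac43\lambda W_0\text{ short edges of each sign.}\tag{11}$$

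Then choose a large integer $J$, and divide $[-W,W]\times[0,1)$ into squares of side $1/J$. An edge from $u$ to $v$ gives $u$ the point $(s,y_v-n_v)$. Call $u$ *good* if every square contains between $(1-1/J)\lambda/J^2$ and $(1+1/J)\lambda/J^2$ of its points, and *bad* otherwise.

The algorithm has five steps.

1. Compute $c$, $\pi$, the edges and the bad carriers.
2. Along the edges, grow a breadth-first forest $F$ to depth $J+1$, starting from all bad carriers at once.
3. Suppose $v$ has depth $j\ge1$ and its path in $F$ leaves the bad carrier $b$ by a short edge of signed length $s$. Set
$$\theta_v=\Big(1-\frac{j-1}J\Big)\Big(n_b-y_b-s+\frac12\Big).$$
Set $\theta_v=0$ for all other carriers.
4. Put $m_b=n_b$ for bad $b$. Choose $\omega\in[-1,1]$ and integers $m_v$ for good $v$ so that $\sum_vm_v=K$ and
$$m_v-y_v\in Q_v:=[\theta_v+\omega-1,\ \theta_v+\omega].$$
5. Find an assignment with loads $m_v$ that satisfies (8) with $\eta_v$ replaced by $m_v-y_v$.

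Steps 1 and 5 are network flow and shortest path computations, and Step 4 is done by sorting. The number of operations is polynomial in $K$ and $D$.

**Proposition 9**: Assume (2) and $\rho\to\rho_0\in(0,1)$. If $J$ is large enough in terms of $\rho_0$ and $\alpha$, then w.h.p. the algorithm returns an assignment with envy at most $(\alpha+o(1))\delta$.

*Proof*: The numbers $m_v-y_v$ are bounded, so they differ from the true price errors by $o(1)$. In this proof we write $\eta_v=m_v-y_v$. It suffices to show that Steps 4 and 5 succeed.

*The bad carriers are scattered.* By (7) and Proposition 6, each square has expected count $(1+o(1))\lambda/J^2$. We claim that there is $\nu=\nu(J,\rho_0)\in(0,1)$ such that, for each fixed $r$, any $r$ given carriers are all bad with probability $O(D^{-\nu r})$. This remains true given the outcomes of any bounded number of users.

To see this, select a square and a direction of deviation for each of the $r$ carriers, and let $X_1,\dots,X_r$ be the counts. Each user produces at most one edge, and the expected number of edges among these carriers is $o(1)$. So $1+x\le e^x$ gives, for fixed real $\beta_i$,

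$$\mathbb E\exp\Big(\sum_i\beta_iX_i\Big)\le\exp\Big(\frac\lambda{J^2}\sum_i(e^{\beta_i}-1)+o(\lambda)\Big).$$

The Chernoff bound for independent Poisson variables therefore applies, which proves the claim.

Call an edge *surplus* if it joins two carriers of $F$ but is not in $F$. Suppose a carrier has $\ell$ surplus edges. Together with the paths in $F$ from their endpoints, they form a multigraph with $p\le(\ell+1)(J+2)$ vertices. Some $r\le\ell+1$ of these are bad, and there are $p-r+\ell$ edges. For fixed $\ell$ there are boundedly many such shapes, and the expected number of copies of each is at most

$$D^p\,\big(O(\lambda)/D\big)^{p-r+\ell}\,O(D^{-\nu r})\le D^{1-\nu(\ell+1)+o(1)}.$$

Take $\ell=\lceil1/\nu\rceil$. Then w.h.p. every carrier has fewer than $\ell$ surplus edges. Also, the expected number of bad carriers is $O(D^{1-\nu})$ and degrees are $O(\lambda)$, so w.h.p. $F$ has $o(D)$ carriers.

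*Step 4 succeeds.* By Proposition 6, the loads allowed for a given $\omega$ sum to $K+\omega D+o(D)$. As $\omega$ increases, the loads can be raised one at a time, because the intervals $Q_v$ are closed. So the total $K$ is attained, and necessarily $\omega=o(1)$. Since $|\theta_v|\le W_0+1/2$, we also have $|\eta_u-\eta_v|+\alpha<W$ for all $u,v$.

*A fractional assignment.* Put each user that is not an edge on a carrier minimizing $t_{kv}+\eta_v$. This is a carrier that it touches. By Proposition 8(a), these choices change each load by $o(\lambda)$.

For an edge seen from $u$, let $d=s+\eta_v-\eta_u$. Call the edge *free* if $|d|\le\alpha$, in which case (8) allows both endpoints. Give $u$ the share

$$z=\begin{cases}1,&d>\alpha,\\[2pt]\dfrac12+\dfrac{\operatorname{sgn}(\eta_u-\eta_v)}{4\alpha},&|d|\le\alpha,\\[6pt]0,&d<-\alpha.\end{cases}$$

The shares of the two endpoints sum to one and respect (8).

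We make one exception. A short edge of $F$ at a bad carrier $b$ has $|d|\le1/2+|\omega|$ by Step 3, so it is free. On each such edge, we give $b$ a share equal to the proportion of these edges that have $s>0$. By (11), this share lies in $[1/4,3/4]$.

All shares on free edges are now in $[\kappa,1-\kappa]$, where $\kappa=\frac12-\frac1{4\alpha}>0$.

*Every load is nearly correct.* From here on, the constants in $O(\cdot)$ do not depend on $J$.

At a bad carrier, the short edges of $F$ cause no net change of load. On its other edges in $F$ we have $|s|>3$ and $|\eta_v-\eta_b|\le1+o(1)$, so their users stay in place. Fewer than $\ell$ edges remain. Its load is therefore $m_b+o(\lambda)$.

Now let $u$ be good. All but $\ell+1$ of its edges lead to good carriers $v$ with $\theta_v=\theta_u+O(1/J)$. Apart from $O(\lambda/J)$ further edges, $\eta_v$ is then the representative of $-y_v$ modulo one in $Q_u$. Thus $z-1_{\{s>0\}}$ agrees with a bounded function of $(s,y_v-n_v)$ that is constant on each square, with $O(J)$ exceptions. Up to $O(\lambda/J)$, the change in the load of $u$ equals

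$$\lambda\int_{Q_u}\int_{-W}^W\big(z-1_{\{s>0\}}\big)\,ds\,d\eta=\lambda\int_{Q_u}\Big(\eta-\eta_u+\frac12\operatorname{sgn}(\eta_u-\eta)\Big)d\eta=0.$$

The last equality holds because $Q_u$ has length one and contains $\eta_u$. Hence every fractional load is $m_v+O(\lambda/J)$.

*The remaining errors can be removed.* The same count gives each good carrier $2\alpha\lambda+O(\lambda/J)$ free edges, which is at least $\lambda$ for large $J$. Each bad carrier also has at least $\lambda$ free edges, by (11).

It follows that every set $S$ with $|S|\le D/2$ has at least $\lambda|S|/2$ free edges leaving it. For $|S|\le D/(16eW)$, use Proposition 8(c). For larger sets, Proposition 8(b) gives $2\alpha\lambda|S|(D-|S|)/D+o(\lambda D)$ such edges.

Choose $J$ so that every load error is at most $\kappa\lambda/2$ in absolute value. The errors sum to zero. Each free edge can transfer $\kappa$ in either direction, so the total error on any set is at most the capacity of its cut. By the max-flow min-cut theorem, the shares can be adjusted to give exactly the loads $m_v$.

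The transportation problem in Step 5 thus has a fractional solution. Its data are integers, so it has an integral solution. $\Box$

For $\rho_0<1/2$, choose $\alpha\in(1/2,1-\rho_0)$. The output is then w.h.p. an exact Nash equilibrium.

## VI. Special Case of Light Load

The construction above uses the many nearly indifferent users around each carrier. When $\lambda\to0$ such users are rare, and a single one can destroy equilibrium.

**Theorem 2**: Assume (2) and $\rho\ln D\to0$. Then

$$\Pr\{\text{an equilibrium exists}\}=\exp(-\rho^2D\ln D)+o(1).$$

*Proof*: Here $\lambda\to0$. Condition on a typical $(c,w)$. By (4), the law of $(T,\pi)$ is a product law $\mathbb Q$ over carriers, conditioned on acyclicity.

Without its link factor, $g_v$ has logarithmic derivative $O(nL)$, by Proposition 5(b) and (c). It therefore varies by a factor $e^{O(\lambda)}$ on $I_v$. So under $\mathbb Q$, a carrier takes each possible parent with probability $(1+o(1))\lambda/D$. Given that it has a parent, its price has density $(1+o(1))/|I_v|$.

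A cycle has probability at most $\sum_{j\ge2}(2\lambda)^j=o(1)$. We may thus compute probabilities under $\mathbb Q$, drawing the nonbasic lengths independently from (5).

Call $v$ *tempting* if $\pi_v>P(n_v)+\epsilon$. Since

$$|I_v|-\epsilon=\ln\Big(1+\frac{n_v}{C(C-n_v-1)}\Big)=(1+o(1))\rho\delta,$$

carriers are independently tempting with probability $(1+o(1))\lambda\rho$. The probability that none is tempting is $\exp(-\rho^2DL)+o(1)$. In that case (3) gives $\operatorname{env}(c)\le\epsilon$, so $c$ is an equilibrium.

It remains to show that an equilibrium and a tempting carrier coexist with probability $o(1)$. Condition on the first tempting carrier $v$, its price and its link $(k_v,v)$. Let $u$ be its parent. The other carriers remain independent and take a given parent with probability at most $2\lambda/D$. In particular, w.h.p. $u$ is a root.

Regard each pair $(k,i)\ne(k_v,v)$ with $i\ne c(k)$ as an *arc* between $c(k)$ and $i$, of length $t_{ki}$. For $1\le t\le n$, the expected number of ways to join $j$ prescribed pairs of carriers by distinct arcs of length at most $t$ is at most

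$$(8\lambda t/D)^j.\tag{12}$$

This counts both directions, and both links and nonbasic pairs, using Proposition 5(b).

Suppose $\tau$ is an equilibrium. Call the arcs $(k,\tau(k))$ *used*, and let $d_i$ be the number of used arcs at carrier $i$. Then $|m_i-n_i|\le d_i+1$, so Proposition 3 gives $|\eta_i|\le(1+o(1))(d_i+2)$. By (8), a used arc between $i$ and $i'$ has length at most $8\max(d_i,d_{i'})$. Its length is also $O(\sqrt{nL})$, hence at most $n$.

Suppose $d_u$ or $d_v$ is positive. Start at that carrier, and move along used arcs for as long as some step at least doubles $d_i$. The walk stops at a carrier $i$ with $d_i=d$ after $j\le\log_2d$ steps.

The arcs of this path and the used arcs at $i$ all have length at most $\min(16d,n)$. There are $d'$ used arcs at $i$ outside the path, where $d'=d$ if $j=0$ and $d'=d-1$ otherwise. By (12), the expected number of such configurations is at most

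$$2\sum_{d\ge1}\ \sum_{0\le j\le\log_2d}\frac{(128\lambda d)^{j+d'}}{d'!}\le\sum_{d\ge1}\big(O(\lambda)\big)^d=o(1).$$

Here we used $j+d'\ge d$, $\ d^{d'}/d'!\le e^d$, and $(128d)^{\log_2d}=e^{O(d)}$.

So w.h.p. every equilibrium has $d_u=d_v=0$. User $k_v$ is then on $u$ or $v$, and no other user enters or leaves these two carriers. Both of its lengths are zero.

- If it is on $u$, then $\eta_u=0$ and $\delta\eta_v<-\epsilon$. It gains by moving to $v$.
- If it is on $v$, then $\eta_v>0$ and $\delta\eta_u=P(n_u-1)-P(n_u)\le-\epsilon$. It gains by moving to $u$.

Hence no equilibrium exists. $\Box$

For given $K$ and $D$, increasing $N$ lowers $\rho$ and takes the system down the rows of the table in Section I. The steady improvement with processing gain that was observed for two carriers in [1] therefore does not extend to many carriers.

## VII. Conclusion

We have studied the multi-carrier power control game under Rayleigh fading and without power limits, for $D\to\infty$ and $K/D\gg\ln^2D$. Among positive limiting loads, half the pole capacity is the sharp threshold for existence of equilibrium with matched filters. Below it, an equilibrium can w.h.p. be computed in polynomial time. At loads $o(1/\ln D)$, existence is governed by isolated unstable users and has probability $\exp(-\rho^2D\ln D)+o(1)$.

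The results do not cover the critical load $\rho_0=1/2$, loads that tend to zero but are at least of order $1/\ln D$, or systems with $K/D=O(\ln^2D)$. We give no rate of convergence. Whether the distributed algorithm of [1] reaches the equilibria that exist below half load is not settled here.
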